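\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\var}{Var}

\title{Coordination games on the lattice with empty sites: \\ extinction of the weaker strategy from a balanced start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"oppl, Lanchier and Mercer introduced a multitype contact process in which players die at rate one and give birth at rate $\lambda \exp(\text{payoff})$, the payoffs being given by a $2 \times 2$ matrix $(a_{ij})$. When both intra payoffs $a_{11}, a_{22}$ are positive and the inter payoffs $a_{12}, a_{21}$ are equal, their results identify the winner only if one intra payoff is large enough compared with the other. We prove that, in every dimension and for every $\lambda > 0$, the density of strategy 2 tends to zero whenever $a_{11} > \max(a_{22}, 0)$, $a_{21} \leq \min(a_{12}, 0)$, and the start is balanced. This means that the initial configuration consists of independent and identically distributed patches, of any fixed size, whose law is symmetric in the two strategies. For supercritical $\lambda$, zero inter payoffs and a balanced start, it follows that outside the quadrant $a_{11}, a_{22} \leq 0$ the phase transition lies exactly on the diagonal $a_{11} = a_{22}$. Extinction persists under small changes of the parameters and of the probabilities of the initial patterns. The proof uses a sharp threshold argument in place of a dual process or a block construction.
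\end{abstract}

\section{Introduction}

In a coordination game, it pays to follow the same strategy as one's partners. The replicator equation \cite{HS} for such a game is bistable: each strategy resists invasion by the other, and the initial frequencies decide the outcome. Durrett and Levin \cite{DL} argued that, when the players interact locally on a lattice, bistability should give way to the victory of one strategy. The problem is then to say which one. For processes with a player at every site, this has been studied under weak selection by perturbing the voter model \cite{CDP, D14}, and under strong selection in \cite{EL, L15}.

When sites can be empty, the basic model is the multitype contact process. Neuhauser \cite{N} proved that, with equal death rates, the type with the larger birth rate wins provided this rate is supercritical, and Mountford, Pantoja and Valesin \cite{MPV} obtained a complete convergence theorem. Both works follow ancestral lines backward in time. Lanchier \cite{L19} let the birth rate of one type increase with its local density, and K\"oppl, Lanchier and Mercer \cite{KLM} let both birth rates depend on a general payoff matrix $A = (a_{ij})$. When $a_{12} = a_{21} = 0$, the mean-field equations of their process are
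$$ u_i' = \lambda \exp(a_{ii} u_i) \, u_i (1 - u_1 - u_2) - u_i \quad \text{for} \quad i = 1, 2. $$
If $a_{11}, a_{22} > 0$, a rare strategy has a negative growth rate at any positive equilibrium of the other strategy, as expected in a coordination game.

The same feature makes the lattice model difficult. Even when $a_{11} > a_{22}$, a group of 2s reproduces faster than an isolated 1, so the comparison with Neuhauser's process is lost, and no tractable dual process is known. The diagonal $a_{11} = a_{22}$ is the natural candidate for the phase boundary, but symmetry does not exclude a band around it in which both strategies survive. We show that there is no such band when the two strategies start from independent, symmetrically distributed patches. No assumption is made on the dimension or on the strength of selection.

\section{Model description and main results}

The process of \cite{KLM} has state $\xi_t : \Z^d \to \{0, 1, 2\}$, where 0 stands for an empty site and 1 and 2 for players of the two types. Every player dies at rate one. A type $i$ player with $n_+$ nearest neighbors of its own type and $n_-$ of the other type gives birth onto each empty nearest neighbor at rate $\beta_i (n_+, n_-)$, where
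$$ \beta_1 (n_+, n_-) = \frac{\lambda}{2d} \exp \Big( \frac{a_{11} n_+ + a_{12} n_-}{2d} \Big), \qquad
   \beta_2 (n_+, n_-) = \frac{\lambda}{2d} \exp \Big( \frac{a_{22} n_+ + a_{21} n_-}{2d} \Big). $$
Strategy $i$ \emph{dies out} if $P (\xi_t (x) = i) \to 0$ for all $x$, \emph{survives} if $\liminf_t P (\xi_t (x) = i) > 0$ for all $x$, and \emph{wins} if it survives and the other strategy dies out. We write $\lambda_c$ for the critical value of the contact process with birth rate $\lambda / 2d$ per neighbor, and $\rho (\lambda)$ for the density of its upper invariant measure.

Three results of \cite{KLM} bear on our question. The 1s win when $a_{11}$ is large enough, the other parameters being fixed. They win when $\lambda > \lambda_c$, $a_{11} > 0$ and $a_{12} \geq 0 \geq a_{21}, a_{22}$. In one dimension, starting from a single interface, they win when $\lambda > \lambda_c$, $a_{11} \geq a_{22} \geq 0$ and $a_{12} > a_{21} \geq 0$. None of these applies when the inter payoffs are equal and $a_{11}$ is slightly larger than $a_{22} > 0$.

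To describe our initial distributions, fix an integer $R \geq 1$ and tile $\Z^d$ by the \emph{cubes} $Rz + \{0, \ldots, R - 1\}^d$, $z \in \Z^d$. A \emph{pattern} is a configuration of one cube. Given a probability distribution $\pi$ on patterns, let $\nu_{\pi}$ be the law under which the cubes receive independent patterns distributed as $\pi$. We call $\pi$ \emph{balanced} if it is invariant under the exchange of 1s and 2s and is not concentrated on the empty pattern. For $R = 1$, this gives the product measures with equal positive densities of the two types. Another example is a random checkerboard whose cubes are filled with 1s or with 2s according to fair coin flips.

\begin{theorem}
\label{th:main}
Let $d \geq 1$ and $\lambda > 0$, and assume that
\begin{equation}
\label{eq:H}
a_{11} > a_{22} \vee 0 \quad \text{and} \quad a_{21} \leq a_{12} \wedge 0.
\end{equation}
Starting from $\nu_{\pi}$ with $\pi$ balanced, the 2s die out. If also $\lambda \exp (a_{12} \wedge 0) > \lambda_c$, the 1s win.
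\end{theorem}

\noindent
The proof also covers every initial configuration obtained from such a start by removing 2s and adding 1s, and hence every product measure with densities $u_1 \geq u_2$ and $u_1 > 0$. The patch size $R$ is not related to the gap $a_{11} - a_{22}$: the 2s in a random checkerboard die out however large its cubes and however small the gap. The theorem gives the following part of the phase diagram in the $a_{11}$--$a_{22}$ plane, which was explored by simulation in \cite[Figure 2]{KLM}.

\begin{theorem}
\label{th:diagram}
Let $d \geq 1$, $\lambda > \lambda_c$, $a_{12} = a_{21} = 0$ and $a_{11} \vee a_{22} > 0$. Starting from $\nu_{\pi}$ with $\pi$ balanced, the 1s win if $a_{11} > a_{22}$, the 2s win if $a_{11} < a_{22}$, and both strategies survive if $a_{11} = a_{22}$.
\end{theorem}

\noindent
The transition is discontinuous, since on the diagonal each strategy has asymptotic density at least $\rho (\lambda) / 2$. Our last result shows that the outcome does not depend on exact balance or on the exact inequality between the inter payoffs.

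\begin{theorem}
\label{th:stable}
Let $d \geq 1$ and $\lambda > 0$, let $A$ satisfy \eqref{eq:H}, and let $\pi$ be balanced. There exists $\ep > 0$ such that the 2s die out for the process with parameters $\lambda', A'$ starting from $\nu_{\pi'}$, whenever $\pi'$ has the same support as $\pi$ and
$$ |\lambda' - \lambda| \leq \ep, \qquad \max_{i, j} |a_{ij}' - a_{ij}| \leq \ep, \qquad \max_{\alpha} |\pi' (\alpha) - \pi (\alpha)| \leq \ep. $$
If $\lambda \exp (a_{12} \wedge 0) > \lambda_c$, then $\ep$ can be chosen so that the 1s win.
\end{theorem}

\noindent
This includes processes that are not attractive, such as those with small positive inter payoffs, and initial distributions in which the 2s have a small majority.

The proof of Theorem \ref{th:main} combines a symmetry with a sharp threshold, as in the determination of the critical point of planar percolation \cite{K, R}. The symmetry shows that, \emph{given the graphical representation}, a site is of type 2 with probability at most $1/2$. If the 2s survive, the state of a site must therefore keep depending on the initial configuration. The sharp threshold argument shows that, for most values of a bias parameter, this dependence disappears. The main difficulty is that the payoffs do not affect deaths or the births of isolated players, so Russo's formula gives no direct control on the influence of these events. We bound it in Section \ref{sec:pivotal}, uniformly in time.

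Several ingredients have earlier sources. Mossel, Neeman and Tamuz \cite{MNT} treat the outcome of majority dynamics as an odd monotone function of the initial opinions; see also \cite{ABB}. Van den Berg \cite{vdB} applies sharp threshold results to the graphical representation of the contact process. The comparison of pivotal events by local modifications is due to Aizenman and Grimmett \cite{AG}; see \cite{BG91} for differential inequalities in continuous time. Our use of hypercontractivity follows \cite{KKL, T} and Bourgain's appendix to \cite{F}. Lemma \ref{lem:hyper} is a version of an inequality of Keevash, Lifshitz, Long and Minzer \cite{KLLM}, which we prove for completeness.

We do not prove that the 1s win from an arbitrarily small density when $a_{11} > a_{22} > 0$, although we expect it for $\lambda > \lambda_c$ and zero inter payoffs. We also do not address clustering on the diagonal, or the case where $a_{11} = a_{22}$ and only the inter payoffs differ.

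\section{Graphical representation}
\label{sec:graphical}

Fix $\lambda > 0$, a matrix $A$ satisfying \eqref{eq:H}, and a balanced $\pi$. In this section, we replace $\xi_t$ with a process that is less favorable to the 1s and has a convenient graphical representation in the sense of Harris \cite{H}. Order the states by $2 \prec 0 \prec 1$, and configurations site by site. Distances are $\ell^1$ distances. Let $a = a_{22} \vee 0$ and $b = a_{12} \wedge 0$, and define
$$ \psi (n_+, n_-) = \frac{\lambda}{2d} \exp \Big( \frac{a n_+ + b n_-}{2d} \Big) \quad \text{for} \quad n_+ + n_- \leq 2d. $$
This function is nondecreasing in $n_+$ and nonincreasing in $n_-$. Let $\ell_1 < \ell_2 < \cdots$ be its finitely many values, so that $\ell_1 = \lambda e^b / 2d$. By \eqref{eq:H},
\begin{equation}
\label{eq:sandwich}
\beta_1 \geq \psi + 2 \kappa \, \ind \{n_+ \geq 1\} \quad \text{and} \quad \beta_2 \leq \psi, \quad \text{where} \quad
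\kappa = \frac{\ell_1}{2} \big( e^{(a_{11} - a) / 2d} - 1 \big) > 0.
\end{equation}
For $\delta \in [1/4, 3/4]$ and $\sigma \in [0, \ell_1 / 2]$, construct a process $\zeta_t$ from independent Poisson processes as follows. At each site $y$, crosses appear at rate one and make $y$ empty. On each oriented edge $x \to y$, arrows of several kinds appear. If $x$ is occupied, $y$ is empty, and the player at $x$ can use the arrow, this player gives birth onto $y$.
\begin{itemize}
\item \emph{Plain arrows} appear at rate $\ell_1 - \sigma$. Every player can use them.
\item For each $j \geq 2$, arrows labeled $\ell_j$ appear at rate $\ell_j - \ell_{j - 1}$. A player of either type can use them if $\psi (n_+, n_-) \geq \ell_j$.
\item \emph{Double arrows} appear at rate $\kappa (1 - \delta)$. A player of either type can use them if $n_+ \geq 1$.
\item \emph{1-arrows} appear at rate $2 \kappa \delta$. Only type 1 players with $n_+ \geq 1$ can use them.
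\item \emph{2-arrows} appear at rate $2 \sigma$. All type 2 players, and no others, can use them.
\end{itemize}
The birth rates of the 1s and of the 2s in $\zeta_t$ are therefore
\begin{equation}
\label{eq:rates}
\psi - \sigma + \kappa (1 + \delta) \ind \{n_+ \geq 1\} \quad \text{and} \quad \psi + \sigma + \kappa (1 - \delta) \ind \{n_+ \geq 1\}.
\end{equation}
Positive values of $\sigma$ are needed only for Theorem \ref{th:stable}.

Crosses and arrows are called \emph{marks}, and the site $y$ is the \emph{head} of the mark. A mark changes only its head. A cross needs no information to act, while an arrow $x \to y$ \emph{reads} only $x$ and its neighbors, all of which are within distance two of $y$. In particular, two marks whose heads are at distance at least three commute.

\begin{proposition}
\label{prop:coupling}
Each mark acts as a nondecreasing map on configurations. Moreover, a process $\xi_t'$ with death rate one and birth rates $\beta_1' \geq \beta_1 - \sigma$ and $\beta_2' \leq \beta_2 + \sigma$ can be coupled with $\zeta_t$ so that $\zeta_0 \preceq \xi_0'$ implies $\zeta_t \preceq \xi_t'$ for all $t$.
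\end{proposition}

\begin{proof}
Let $\eta \preceq \eta'$. Crosses preserve the order. An arrow $x \to y$ can only break it by creating a 1 in $\eta$ or a 2 in $\eta'$. In the first case, $\eta' (x) = 1$, and this player has at least as many type 1 neighbors and at most as many type 2 neighbors as in $\eta$, so it can use the arrow. Since $\eta' (y) \in \{0, 1\}$, site $y$ is then of type 1 in both configurations. The second case is the same with the roles exchanged.

For the coupling, proceed as in \cite[Section 3]{KLM}: give both processes the same crosses and the same arrows with uniform labels, an arrow being usable when its label is below the current birth rate. By \eqref{eq:sandwich} and \eqref{eq:rates}, the argument above applies again.
\end{proof}

\noindent
Write $\omega$ for the set of all marks, and $\bar \eta$ for the configuration $\eta$ with the 1s and 2s exchanged. The next lemma is the symmetry on which the proof rests.

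\begin{lemma}
\label{lem:half}
If $\sigma = 0$ and $\zeta_0$ has law $\nu_{\pi}$, then $P (\zeta_t (x) = 2 \mid \omega) \leq 1/2$ almost surely.
\end{lemma}

\begin{proof}
Every mark $m$ satisfies $m (\bar \eta) \succeq \overline{m (\eta)}$. Indeed, there is equality unless $m$ is a 1-arrow, and a 1-arrow can only raise a configuration, so that $m (\bar \eta) \succeq \bar \eta \succeq \overline{m (\eta)}$. Let $\zeta_t'$ be the process with the same marks starting from $\bar \zeta_0$. By monotonicity, $\zeta_t \succeq \overline{\zeta_t'}$ for all $t$, so $\zeta_t (x)$ and $\zeta_t' (x)$ are never both equal to 2. Since $\pi$ is balanced, the two processes have the same law given $\omega$.
\end{proof}

\noindent
To determine $\zeta_t (x)$, one can use the following \emph{exploration}. Start from the set $\{x\}$ at time $t$ and go backward in time. Whenever a mark has its head in the current set, add all the sites within distance two of this head. The number of marks met is dominated by a pure birth process with linear rates, so it has finite moments over bounded time intervals. In particular, for fixed $t$, the law of $\zeta_t (x)$ on the torus $(\Z / L \Z)^d$ converges to its law on $\Z^d$ as $L \to \infty$.

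From now on, unless stated otherwise, $\zeta_t$ runs on a torus whose side $L \geq 10$ is a multiple of $R$. It starts from $\nu_{\pi'}$, where $\pi'$ has the same support as $\pi$ and $\pi' \geq \pi / 2$. Patterns in this support are called \emph{admissible}, and we set
$$ \theta_t = \max_x P (\zeta_t (x) = 2). $$
The letters $C$ and $c$ denote positive constants that depend only on $d, \lambda, A, \pi$ and on any subscript they carry. They never depend on $t, L, \delta, \sigma$ or $\pi'$.

Let $\mu$ be the intensity measure of $\omega$, and write $\omega \pm m$ for $\omega$ with the mark $m$ added or removed. We will use the Mecke formula \cite[Theorems 4.1 and 4.4]{LP}: for measurable $h \geq 0$,
\begin{equation}
\label{eq:mecke}
E \sum_{m \in \omega} h (m, \omega) = \int E \, h (m, \omega + m) \, \mu (dm).
\end{equation}
The same formula holds for sums over ordered pairs of distinct marks, with $\omega + m + m'$ and $\mu \otimes \mu$ on the right-hand side.

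\section{Pivotal marks}
\label{sec:pivotal}

Fix $t \geq 1$ and a site $x_0$, and let $f$ be one of the two increasing functions
$$ \ind \{\zeta_t (x_0) = 1\} \quad \text{and} \quad \ind \{\zeta_t (x_0) \neq 2\}. $$
We write $f (\omega)$, leaving the dependence on $\zeta_0$ implicit. A mark $m \in \omega$ is \emph{pivotal} if $f (\omega - m) \neq f (\omega)$. A cube is \emph{pivotal} if $f$ is not constant when the initial pattern of this cube ranges over the admissible patterns, everything else being fixed. A mark is \emph{late} if its time lies in $(t - 1, t]$. Let $I$, $I_*$ and $J$ be the expected numbers of pivotal marks, late pivotal marks and pivotal cubes, all finite on the torus, and let
$$ B = \partial_{\delta} E f. $$
The goal of this section is the following estimate.

\begin{proposition}
\label{prop:pivotal}
We have $I + J \leq C (B + I_*)$.
\end{proposition}

\noindent
A \emph{birth} is an arrow that actually creates a player, and a \emph{death} is a cross that actually kills one. A birth is \emph{assisted} if, just before it, the parent has a neighbor of its own type. We begin with the two terms on the right-hand side of the proposition.

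\begin{lemma}
\label{lem:russo}
We have $B \geq 0$, and the expected number of pivotal assisted births is at most $CB$. In addition, $|\partial_{\sigma} E f| \leq CI$.
\end{lemma}

\begin{proof}
Let $F_s (\eta)$ be the expectation of $f$ when the process starts from $\eta$ at time $s$. For an occupied site $x$ and an empty neighbor $y$, let $\eta^{xy}$ be the result of a birth from $x$ onto $y$. By monotonicity, $F_s (\eta^{xy}) - F_s (\eta)$ is nonnegative if $\eta (x) = 1$ and nonpositive if $\eta (x) = 2$. Its absolute value $\Delta_s (\eta, x, y)$ is the probability that this extra birth changes $f$. Differentiating the semigroup of the finite Markov chain $\zeta$ and using \eqref{eq:rates}, we get
$$ B = \kappa \int_0^t E \sum_{(x, y) \text{ assisted}} \Delta_s (\zeta_s, x, y) \, ds, \qquad
   \partial_{\sigma} E f = - \int_0^t E \sum_{(x, y)} \Delta_s (\zeta_s, x, y) \, ds. $$
By \eqref{eq:mecke}, the expected numbers of pivotal assisted births and of pivotal births are given by these two integrals, with each term weighted by the corresponding birth rate. All birth rates lie in $[\ell_1 / 2, C]$, and the lemma follows.
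\end{proof}

\begin{lemma}
\label{lem:late}
We have $I_* \leq C$. If $f = \ind \{\zeta_t (x_0) \neq 2\}$, then $I_* \leq C \theta_{t - 1}$.
\end{lemma}

\begin{proof}
Run the exploration from $(x_0, t)$ down to time $t - 1$. Let $Z$ be the number of marks met and $\mathcal S$ the final set, so that $E Z^2 \leq C$ and $|\mathcal S| \leq 1 + CZ$. A late mark that is not met cannot be pivotal, which gives the first bound. If $\mathcal S$ contains no 2 at time $t - 1$, then $\zeta_t (x_0) \neq 2$, and this remains true after removing a late mark. Since $(Z, \mathcal S)$ is independent of $\zeta_{t - 1}$, in the second case $I_* \leq E (Z |\mathcal S|) \, \theta_{t - 1}$.
\end{proof}

\noindent
We would like to turn any pivotal mark into a pivotal assisted birth by inserting a few marks. This requires a short time interval with no other marks nearby, and conditioning on pivotality could make such intervals rare. The next two lemmas deal with this problem.

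Let $\tau \in (0, 1)$, to be chosen later. The \emph{window} of a mark $m$ with head $y$ and time $s$ consists of the marks with head within distance three of $y$ and time in $(s, s + \tau]$. A pivotal mark that is not late is \emph{clean} if all the marks of $\omega$ in its window are pivotal, and \emph{dirty} otherwise.

\begin{lemma}
\label{lem:dirty}
The expected number of dirty marks is at most $C \tau I$.
\end{lemma}

\begin{proof}
We count the pairs $(m, m')$ in which $m$ is pivotal and $m'$ is a nonpivotal mark in the window of $m$. If $(m, m')$ is such a pair for $\omega + m + m'$, then
$$ f (\omega + m') \neq f (\omega + m + m') = f (\omega + m), $$
so $f (\omega)$ differs from $f (\omega + m)$ or from $f (\omega + m')$. Let $p (m) = P (f (\omega + m) \neq f (\omega))$, so that $\int p \, d\mu = I$ by \eqref{eq:mecke}. The expected number of pairs is at most
$$ \iint \ind \{m' \text{ is in the window of } m\} \, (p (m) + p (m')) \, \mu (dm) \, \mu (dm') \leq C \tau I, $$
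because, when one mark is fixed, the other ranges over a set of measure at most $C \tau$.
\end{proof}

\noindent
Monotonicity severely restricts the windows of clean marks. Call strategy 1 \emph{favored} if $f (\omega) = 1$, and strategy 2 favored if $f (\omega) = 0$. Removing a mark that lowered its head cannot decrease $f$, and removing a mark that raised its head cannot increase $f$. Therefore,
\begin{equation}
\label{eq:sign}
\text{every pivotal mark is a birth of the favored type or a death of the other type.}
\end{equation}
All pivotal marks thus move their head strictly in the same direction along $2 \prec 0 \prec 1$. Among a clean mark and the marks in its window, at most two can then have the same head. Letting $K$ be twice the number of sites in a ball of radius three, we obtain two bounds.
\begin{itemize}
\item The window of a clean mark contains at most $K$ marks.
\item Each mark lies in the windows of at most $K$ clean marks. Indeed, if three of these had the same head, the last two would lie in the window of the first.
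\end{itemize}
A clean mark is \emph{relayed} if it is a death whose window contains a birth, or a birth whose window contains an assisted birth. The other clean marks are \emph{inert}.

\begin{lemma}
\label{lem:inert}
The expected number of inert marks is at most $C_{\tau} B$.
\end{lemma}

\begin{proof}
Partition the time axis into intervals of length $\tau / (K + 2)$. Let $U = (r, r']$ be one of these intervals contained in $[0, t]$, let $\Lambda$ be a set of three consecutive collinear sites, and let $i \in \{1, 2\}$. Call $(\Lambda, U, i)$ \emph{critical} for $\omega$ if:
\begin{enumerate}
\item[(a)] no mark of $\omega$ during $U$ has its head within distance two of $\Lambda$;
\item[(b)] $\Lambda$ contains a type $i$ player at time $r$;
\item[(c)] filling $\Lambda$ with type $i$ players at time $r$ and emptying $\Lambda$ at time $r$ give different values of $f$.
\end{enumerate}

\emph{Step 1: the effect of an inert mark stays at its head.} Let $m$ be inert, with head $y$ and time $s$. We claim that, during $[s, s + \tau]$, the processes built from $\omega$ and $\omega - m$ differ only at $y$. Marks outside the window do not read $y$, and crosses create no discrepancy. If $m$ is a death, its window contains only deaths, and the claim follows.

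Suppose that $m$ is a birth $x \to y$. By \eqref{eq:sign}, in the process built from $\omega$, both $x$ and $y$ carry the favored type throughout $[s, s + \tau]$. Any arrow $x' \to y'$ in the window is an unassisted birth of the favored type. Its tail $x'$ is not $y$, which has the neighbor $x$ of its own type. For the same reason, $x'$ is not a neighbor of $y$. Hence this arrow does not read $y$, which proves the claim.

\emph{Step 2: an inert mark produces a critical triple.} The interval $(s, s + \tau]$ contains at least $K + 1$ intervals of the partition. One of them, say $U = (r, r']$, contains no mark of the window. Take $\Lambda$ centered at $y$, and containing the parent $x$ if $m$ is a birth. Then (a) holds.

Let $\eta$ and $\eta'$ be the configurations at time $r$ built from $\omega - m$ and $\omega$. They agree outside $\Lambda$ and lead to different values of $f$. One of them, say $\eta^*$, therefore leads to a value different from the value $f_0$ obtained by emptying $\Lambda$. If $f_0 = 0$, monotonicity implies that $\eta^*$ has a 1 in $\Lambda$ and that (c) holds with $i = 1$. If $f_0 = 1$, then $\eta^*$ has a 2 in $\Lambda$ and (c) holds with $i = 2$. By the choice of $\Lambda$, every type present in $\Lambda$ in $\eta'$ is also present there in $\eta$. Thus $(\Lambda, U, i)$ is critical for $\omega - m$.

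The marks that can lead to a given triple form a set of $\mu$-measure at most $C$. By \eqref{eq:mecke},
\begin{equation}
\label{eq:critical}
E (\text{number of inert marks}) \leq C \sum_{(\Lambda, U, i)} P ((\Lambda, U, i) \text{ is critical for } \omega).
\end{equation}

\emph{Step 3: a critical triple produces a pivotal assisted birth.} Fix a triple, with $\Lambda = \{z_1, z_2, z_3\}$ in order. Let $\omega^{\circ}$ be $\omega$ without its marks with head in $\Lambda$ and time in $U$. If the triple is critical for $\omega$, it is critical for $\omega^{\circ}$. Condition on $\zeta_0$ and $\omega^{\circ}$, assume that the triple is critical for $\omega^{\circ}$, and select a type $i$ player in $\Lambda$ at time $r$. With probability at least $c_{\tau}$, the marks with head in $\Lambda$ during $U$ are exactly the following, in this order:
\begin{enumerate}
\item crosses at the two other sites of $\Lambda$, then two plain arrows inside $\Lambda$ that fill it with descendants of the selected player, then a cross at $z_3$;
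\item a plain arrow $z_2 \to z_3$;
\item crosses at $z_1$ and $z_2$, then plain arrows $z_3 \to z_2$ and $z_2 \to z_1$.
\end{enumerate}
The arrow of the second stage is an assisted birth. With it, $\Lambda$ ends up filled with type $i$ players, and without it, $\Lambda$ ends up empty. By (a), the other marks during $U$ do not read $\Lambda$, so (c) shows that this birth is pivotal. Each pivotal assisted birth is counted in this way for at most $6d$ triples. The result follows from \eqref{eq:critical} and Lemma \ref{lem:russo}.
\end{proof}

\begin{lemma}
\label{lem:cubes}
We have $J \leq CI$.
\end{lemma}

\begin{proof}
Fix a cube $Q$. Let $V$ be the set of possible marks with head within distance two of $Q$ and time at most $s_0$, where the constant $s_0 \in (0, 1)$ is chosen so that $\mu (V) \leq 1/2$. Let $p_Q$ be the probability that $Q$ is pivotal, and $p_V$ the probability that $V$ contains a pivotal mark. If $Q$ is pivotal, one of three cases occurs.

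\emph{Case 1: some $m \in \omega \cap V$ is pivotal for no admissible pattern in $Q$.} Then $Q$ is pivotal for $\omega - m$. By \eqref{eq:mecke}, this case has probability at most $\mu (V) \, p_Q \leq p_Q / 2$.

\emph{Case 2: some $m \in \omega \cap V$ is pivotal for some admissible pattern in $Q$.} Every admissible pattern has probability at least $c$, so this case has probability at most $C p_V$.

\emph{Case 3: $\omega \cap V$ is empty.} Let $\omega^{\circ}$ be $\omega$ without its marks with head in $Q$ and time at most $s_0$. In this case, $Q$ is pivotal for $\omega^{\circ}$ and $\omega^{\circ} \cap V = \varnothing$. Condition on $\omega^{\circ}$ and on the patterns outside $Q$, and assume these two properties. Some admissible pattern $\alpha$ gives a value of $f (\omega^{\circ})$ different from that given by the empty pattern. Remove the players of $\alpha$ one at a time, stopping when $f$ first changes. With conditional probability at least $c$, the pattern in $Q$ is $\alpha$ and the marks with head in $Q$ up to time $s_0$ are exactly the crosses performing these removals. They commute with the other marks up to time $s_0$, so the last of them is pivotal. This case also has probability at most $C p_V$.

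Hence $p_Q \leq C p_V$. Each mark belongs to the sets $V$ of at most $C$ cubes, and summing over the cubes proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pivotal}]
Let $I_{\rm b}$ and $I_{\rm d}$ be the expected numbers of pivotal births and pivotal deaths. Let $W$ be the expected number of pivotal marks that are late, dirty or inert. Every other pivotal mark is relayed. A relayed birth has a pivotal assisted birth in its window, and a relayed death has a pivotal birth in its window. By Lemmas \ref{lem:russo}, \ref{lem:dirty} and \ref{lem:inert},
$$ I_{\rm b} \leq W + KCB, \qquad I_{\rm d} \leq W + K I_{\rm b}, \qquad W \leq I_* + C \tau I + C_{\tau} B. $$
Therefore $I \leq C I_* + C \tau I + C_{\tau} B$, with $C$ independent of $\tau$. Choosing $\tau$ so that $C \tau \leq 1/2$ gives $I \leq C (B + I_*)$, and Lemma \ref{lem:cubes} completes the proof.
\end{proof}

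\section{Proof of Theorems \ref{th:main} and \ref{th:diagram}}
\label{sec:main}

In this section, $\sigma = 0$ and $\pi' = \pi$. We first show that, for most $\delta$, the process forgets the pattern of any one cube. We then deduce that the state of a site forgets the entire initial configuration.

Fix a cube $Q$ and run one process for each admissible pattern in $Q$, with the same patterns elsewhere and the same marks. Let $D_t$ be the set of sites at which these processes do not all agree at time $t$. Once empty, this set stays empty. The probability
$$ q_t = P (D_t \neq \varnothing) $$
does not depend on the choice of $Q$.

\begin{lemma}
\label{lem:damage}
For all $t \geq 2$, we have $\int_{1/4}^{1/2} q_t \, d\delta \leq C / \log t$.
\end{lemma}

\begin{proof}
Let $s \geq 1$. A site $x$ belongs to $D_s$ if and only if $Q$ is pivotal for $\ind \{\zeta_s (x) = 1\}$ or for $\ind \{\zeta_s (x) \neq 2\}$. By invariance under translations by $R \Z^d$, it follows that $E |D_s|$ is at most the sum of the quantities $J$ associated with these two functions and the $R^d$ sites of one cube. Each of them is at most $C (B + 1)$ by Proposition \ref{prop:pivotal} and Lemma \ref{lem:late}. Since $\int B \, d\delta \leq 1$,
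\begin{equation}
\label{eq:size}
\int_{1/4}^{1/2} E |D_s| \, d\delta \leq C.
\end{equation}
Suppose that $1 \leq |D_s| \leq N$. With conditional probability at least $e^{-C_0 N}$, for a constant $C_0$, during $(s, s + 1]$ every site of $D_s$ receives a cross and no arrow has its head within distance two of $D_s$. In that case $D_{s + 1} = \varnothing$. The set can become empty only once, so
$$ \sum_{s = 1}^{\infty} P (1 \leq |D_s| \leq N) \leq e^{C_0 N}. $$
With $n = \lfloor t \rfloor$, Markov's inequality gives
$$ n q_t \leq \sum_{s = 1}^n q_s \leq e^{C_0 N} + \frac{1}{N} \sum_{s = 1}^n E |D_s|. $$
Integrate in $\delta$, apply \eqref{eq:size}, and take $N = (\log n) / (2 C_0)$.
\end{proof}

\noindent
We also need to know that a few well-placed marks cannot make the survival of $D_t$ likely.

\begin{lemma}
\label{lem:insert}
Let $M$ be a deterministic set of at most $k$ marks, none of them a 2-arrow, at distinct times in $[0, t]$. Then
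$$ P (D_t (\omega + M) \neq \varnothing) \leq C_k \, q_t^{1 / (k + 2)}. $$
\end{lemma}

\begin{proof}
Let $m_1, m_2, \ldots$ be the marks of $M$, at times $s_1 < s_2 < \cdots$, and let $g \in (0, 1]$. Obtain $M'$ by moving each $m_j$ to an independent uniform time in $(s_j + (j - 1) g, s_j + jg)$. These intervals are disjoint, and the order of the marks of $M$ is preserved.

Outside an event of probability at most $C k^2 g$, for every $j$, no mark of $\omega$ during $(s_j, s_j + kg)$ has its head within distance two of the head of $m_j$. The delays then only exchange commuting marks. Applying in time order the marks of $\omega$ up to time $t$ and all the marks of $M'$ thus gives the same configurations as $\omega + M$ at time $t$. This sequence begins with the marks of $\omega + M'$ up to time $t$, so $D_t (\omega + M') = \varnothing$ implies $D_t (\omega + M) = \varnothing$.

Let $r_j \geq c$ be the rate of the Poisson process to which $m_j$ belongs, and $N_j$ the number of its points in the $j$th interval. By \eqref{eq:mecke}, the law of $\omega + M'$ has density $\prod_j N_j / (r_j g)$ with respect to that of $\omega$. The second moment of this density is $\prod_j (1 + 1 / (r_j g)) \leq (C / g)^k$. By the Cauchy--Schwarz inequality,
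$$ P (D_t (\omega + M) \neq \varnothing) \leq C k^2 g + (C / g)^{k / 2} \, q_t^{1/2}. $$
Take $g = q_t^{1 / (k + 2)}$, which is positive because the process may have no marks before time $t$.
\end{proof}

\noindent
The next lemma concerns bounded functions of independent random variables $X_1, \ldots, X_n$. Let $E_j$ denote integration over $X_j$ and $L_j = \mathrm{Id} - E_j$. For a set $S$ of indices, let $E_S$ and $L_S$ be the products of these operators over $j \in S$, and let $X_S = (X_j)_{j \in S}$. The functions $h^S = L_S E_{S^c} h$ are orthogonal, sum to $h$, and satisfy $L_S h = \sum_{S' \supset S} h^{S'}$; see \cite[Section 8.3]{O}.

\begin{lemma}
\label{lem:hyper}
Assume that $|h| \leq 1$ and that $E (h^2 \mid X_S) \leq \gamma$ almost surely whenever $|S| \leq k$. Then
$$ \sum_{|S| \leq k} \|h^S\|_2^2 \leq (128^k \gamma)^{1/3} \, P (h \neq 0). $$
\end{lemma}

\begin{proof}
Let $T = \prod_j (E_j + L_j / 2)$. We first show, by induction on $n$, that every bounded function $F$ with values in a real Hilbert space $\mathcal H$ satisfies
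\begin{equation}
\label{eq:hyper}
E |TF|^4 \leq \sum_S E \Big[ \big( E (|L_S F|^2 \mid X_S) \big)^2 \Big].
\end{equation}
The case $n = 0$ is trivial. Otherwise, let $G = \prod_{j \geq 2} (E_j + L_j / 2) F$, $u = E_1 G$ and $v = L_1 G$. Expanding, and using $E_1 v = 0$ and $2 |u| |v|^3 \leq |u|^2 |v|^2 + |v|^4$, we get
$$ E_1 |u + v / 2|^4 \leq |u|^4 + \tfrac{7}{4} |u|^2 E_1 |v|^2 + \tfrac{5}{16} E_1 |v|^4 \leq (E_1 |G|^2)^2 + E_1 |L_1 G|^4. $$
Now take expectations. To the first term, apply the induction hypothesis with $F$ viewed as a function of $X_2, \ldots, X_n$ whose values are square integrable $\mathcal H$-valued functions of $X_1$. This gives the terms of \eqref{eq:hyper} with $1 \notin S$. To the second term, apply the induction hypothesis to $L_1 F$ with $X_1$ fixed. This gives the terms with $1 \in S$, and proves \eqref{eq:hyper}.

Let $H = \sum_{|S| \leq k} h^S$ and $F = \sum_{|S| \leq k} 2^{|S|} h^S$, so that $TF = H$ and $L_S F = 0$ for $|S| > k$. Fix $S$ with $|S| \leq k$. Given $X_S$, the functions $h^{S'}$ with $S' \supset S$ remain orthogonal. Also, $L_S h$ is a signed sum of the $2^{|S|}$ functions $E_{S'} h$ with $S' \subset S$, and by Jensen's inequality each of them has conditional second moment at most $E (h^2 \mid X_{S \setminus S'}) \leq \gamma$. Hence
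$$ E ((L_S F)^2 \mid X_S) \leq 4^k E ((L_S h)^2 \mid X_S) \leq 16^k \gamma. $$
It follows from \eqref{eq:hyper} that
$$ \|H\|_4^4 \leq 16^k \gamma \sum_S \|L_S F\|_2^2 = 16^k \gamma \sum_{|S| \leq k} 8^{|S|} \|h^S\|_2^2 \leq 128^k \gamma \, \|H\|_2^2. $$
By H\"older's inequality, $\|H\|_2^2 = E (hH) \leq \|H\|_4 \, P (h \neq 0)^{3/4}$. Combining the last two inequalities proves the lemma.
\end{proof}

\noindent
We can now bound the dependence of $f$ on the initial configuration.

\begin{lemma}
\label{lem:variance}
For all $k \geq 1$,
$$ E \var (f \mid \omega) \leq \frac{I + J}{k} + C_k \, q_t^{1 / (3k + 6)} J. $$
\end{lemma}

\begin{proof}
Cut $(0, t]$ into $n$ slots of equal length. As independent variables, take the pattern of each cube and the set of marks in each slot. We let $n \to \infty$ with $t$, $L$ and $k$ fixed, so that the expected number of slots with two or more marks tends to zero. The left-hand side is the sum of $\|f^S\|_2^2$ over the sets $S$ that contain a cube. Splitting according to the size of $S$,
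\begin{equation}
\label{eq:split}
E \var (f \mid \omega) \leq \frac{1}{k} \sum_j \|L_j f\|_2^2 + \sum_Q \sum_{|S| \leq k} \|(L_Q f)^S\|_2^2,
\end{equation}
where $j$ ranges over all the variables and $Q$ over the cubes.

For a cube, $|L_Q f| \leq \ind \{Q \text{ is pivotal}\}$. For a slot $j$, the function $E_j f$ is the best $L^2$ approximation of $f$ that does not depend on the slot, so $\|L_j f\|_2^2$ is at most the probability that erasing the slot changes $f$. This requires the slot to contain a pivotal mark or at least two marks. The first term in \eqref{eq:split} is therefore at most $(I + J) / k + o (1)$.

For the second term, fix $Q$ and let
$$ h = (L_Q f) \, \ind \{\text{every slot contains at most one mark}\}. $$
Then $\|h - L_Q f\|_2 \to 0$. If $h \neq 0$, the cube $Q$ is pivotal, and so $D_t \neq \varnothing$. Let $|S| \leq k$ and fix a value of $X_S$. If a slot in $S$ contains two or more marks, then $h = 0$. Otherwise, the slots in $S$ contain a set $M$ of at most $k$ marks. The conditional law of $(\zeta_0, \omega)$ is then the law of $(\zeta_0, \omega + M)$ given that the cubes in $S$ have the prescribed patterns and that $\omega$ has no mark in the slots in $S$. For $n$ large, this event has probability at least $c^k / 2$. By Lemma \ref{lem:insert},
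$$ E (h^2 \mid X_S) \leq C_k \, q_t^{1 / (k + 2)}. $$
Lemma \ref{lem:hyper} now bounds the contribution of $Q$ to \eqref{eq:split} by $C_k \, q_t^{1 / (3k + 6)} P (Q \text{ is pivotal}) + o (1)$. Summing over the cubes and letting $n \to \infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $t \geq 2$ and $f = \ind \{\zeta_t (x_0) \neq 2\}$. By Lemma \ref{lem:half}, the conditional probability $G = P (f = 0 \mid \omega)$ is at most $1/2$. Hence $\var (f \mid \omega) = G (1 - G) \geq G / 2$, and
\begin{equation}
\label{eq:theta-var}
P (\zeta_t (x_0) = 2) \leq 2 E \var (f \mid \omega).
\end{equation}
Since $B \geq 0$ and $\int B \, d\delta \leq 1$, Lemma \ref{lem:damage} provides a value $\delta \in [1/4, 1/2]$ at which $B + q_t \log t \leq C$. At this value, $I + J \leq C$ by Proposition \ref{prop:pivotal} and Lemma \ref{lem:late}. The value of $\delta$ may depend on $t$, $L$ and $x_0$, but the left-hand side of \eqref{eq:theta-var} is nonincreasing in $\delta$. Lemma \ref{lem:variance} therefore shows that, for $\delta = 1/2$,
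$$ \theta_t \leq C / k + C_k (\log t)^{-1 / (3k + 6)} \quad \text{for all} \quad k \geq 1. $$
This bound is uniform in $L$, so it holds on $\Z^d$. Letting $t \to \infty$ and then $k \to \infty$, we obtain
\begin{equation}
\label{eq:extinction}
\theta_t \to 0 \quad \text{on } \Z^d \quad \text{when} \quad \delta = 1/2, \ \sigma = 0, \ \pi' = \pi.
\end{equation}
By Proposition \ref{prop:coupling}, the 2s also die out in $\xi_t$ whenever $\xi_0 \succeq \zeta_0$.

The set of occupied sites of $\zeta_t$ contains the contact process built from the crosses and the plain arrows. This process has parameter $\lambda e^b$ and almost surely starts from an infinite set. By the complete convergence theorem \cite{BG90}, \cite[Theorems I.2.27 and I.2.30]{Li}, a supercritical contact process starting from an infinite set converges in distribution to its upper invariant measure. If $\lambda e^b > \lambda_c$, it follows from \eqref{eq:extinction} that
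$$ \liminf_{t \to \infty} P (\xi_t (x) = 1) \geq \liminf_{t \to \infty} P (\zeta_t (x) = 1) \geq \rho (\lambda e^b) > 0, $$
so the 1s win.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:diagram}]
If $a_{11} > a_{22}$, then \eqref{eq:H} holds and Theorem \ref{th:main} applies. If $a_{11} < a_{22}$, exchange the two strategies. If $a_{11} = a_{22} > 0$, all birth rates are at least $\lambda / 2d$ per neighbor, so the occupied sites dominate a contact process with parameter $\lambda$. By symmetry, $P (\xi_t (x) = 1) = P (\xi_t (x) = 2)$, and both have lower limit at least $\rho (\lambda) / 2$.
\end{proof}

\section{Proof of Theorem \ref{th:stable}}

We use the remaining bias, from $\delta = 1/2$ to $\delta = 3/4$, to pay for the perturbation. Let $\sigma_0 \in (0, \ell_1 / 2]$ be a small constant, to be fixed below. Choose $\ep \in (0, \sigma_0]$ so small that all $\lambda', A', \pi'$ as in the theorem satisfy $\lambda' > 0$, $\pi' \geq \pi / 2$ and $|\beta_i' - \beta_i| \leq \sigma_0$ for $i = 1, 2$, where $\beta_i'$ are the perturbed birth rates. For $v \in [0, 1]$, consider the process $\zeta_t$ with
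$$ \delta = 1/2 + v / 4, \qquad \sigma = v \sigma_0, \qquad \text{pattern distribution } \pi + v (\pi' - \pi), $$
and write $\theta_t (v)$ for the corresponding value of $\theta_t$. By Proposition \ref{prop:coupling}, it suffices to prove the conclusions for this process with $v = 1$.

Let $t \geq 1$ and $f = \ind \{\zeta_t (x_0) \neq 2\}$, on the torus. The signed measure $\pi' - \pi$ has total mass zero, so integrating $f$ against it in the pattern of one cube gives zero unless this cube is pivotal. The initial distribution thus contributes at most $C \ep J$ in absolute value to the derivative of $Ef$ in $v$. By Lemmas \ref{lem:russo} and \ref{lem:late} and Proposition \ref{prop:pivotal},
$$ \frac{d}{dv} E f \geq \frac{B}{4} - C \sigma_0 I - C \ep J \geq \frac{B}{4} - C \sigma_0 (B + \theta_{t - 1} (v)). $$
The last constant $C$ does not depend on $\sigma_0$. Fix $\sigma_0$ so that $C \sigma_0 \leq 1/4$. Integrating in $v$ and maximizing over $x_0$ give
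$$ \theta_t (v) \leq \theta_t (0) + \frac{1}{4} \int_0^1 \theta_{t - 1} (w) \, dw \quad \text{for all} \quad v \in [0, 1]. $$
By dominated convergence, this inequality also holds on $\Z^d$. There, let $\Theta = \sup_v \limsup_t \theta_t (v)$. From \eqref{eq:extinction} and Fatou's lemma, we get $\Theta \leq \Theta / 4$. Hence $\Theta = 0$, and the 2s die out.

Finally, if $\lambda e^b > \lambda_c$, choose $\sigma_0$ so that also $\lambda e^b - 2d \sigma_0 > \lambda_c$. The crosses and the plain arrows then generate a supercritical contact process, and the 1s survive as in the proof of Theorem \ref{th:main}. \qed

\end{document}
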